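\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\tod}{\;\stackrel{\mathcal D}{\to}\;}
\newcommand{\eqd}{\;\stackrel{\mathcal D}{=}\;}

\begin{document}

\title[A short proof for R\'enyi statistics]{A short proof of the limit theorem for change point statistics of R\'enyi type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Horv\'ath, Miller and Rice (2020) on the null distribution of the R\'enyi change point statistic, under their original assumptions. The two ends of the sample are joined, and the time axis is inverted before any limit is taken. The theorem then reduces to the continuity of a single Wiener path on $[-1,1]$. No auxiliary lemma is needed, nor any maximal bound for partial sums. The same argument covers vector observations, asymmetric trimming and all weight exponents above $1/2$ at once.
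\end{abstract}

\maketitle

\section{Introduction}\label{sec-int}

The subject of this paper is the null limit of the R\'enyi statistic, which is the largest gap between the means before and after a candidate change point. Only a vanishing fraction of the candidates is trimmed away, and this makes the statistic sensitive to very early and very late changes, against which the ordinary cumulative sum (CUSUM) test has little power. Background on change point methods for time series can be found in Aue and Horv\'ath (2013).

Heavy weights on a trimmed domain go back to the work of R\'enyi (1953) on empirical distribution functions. Andrews (1993) trims a fixed fraction of the sample in testing for structural change, and Cs\"org\H{o} and Horv\'ath (1993, 1997) treat weighted empirical and CUSUM processes systematically. The statistic studied here and its limit theorem are due to Horv\'ath et al.\ (2020). Versions of the theorem have since been obtained for heteroscedastic linear models by Horv\'ath et al.\ (2021), for $L^p$ functionals by Horv\'ath and Rice (2020), for random coefficient autoregressions by Horv\'ath and Trapani (2021), and for sequential monitoring by Ghezzi et al.\ (2024). The shortest earlier proof that we know of is the original one. It splits the maximum in two, shows in each half that the longer of the two means is uniformly negligible, and then finds the joint limit of what remains.

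We give here a proof that works with one process and one maximum throughout. When the sample is placed on a circle, early and late change points lie on the two sides of a common origin, and the hypotheses on the errors become a single approximation by a two-sided Wiener process. After an inversion of time, the middle of the sample collapses to the point where the Wiener process vanishes, so it drops out by continuity. The tools are classical. Time inversion is a familiar device for running means; see M\"uller (1968), Wellner (1978), and Hjort and Fenstad (1992). It is also the last step of the original proof. Joining the ends of a sample is used, for another purpose, in the circular binary segmentation of Olshen et al.\ (2004). Our contribution is the combination of the two and the resulting proof.

Section \ref{sec-main} states the theorem, and Section \ref{sec-ext} states its extension to vector observations, asymmetric trimming and general weights. Section \ref{sec-comp} compares the argument with earlier ones. Complete proofs are in Appendix \ref{sec-proofs}. Results of Horv\'ath et al.\ (2020) are referred to by their numbers in the arXiv version, and none of them is used in the proofs.

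\section{The R\'enyi statistic, and its limit under the null hypothesis}\label{sec-main}

Let the observations be
$$
X_t=\mu_t+e_t,\quad 1\le t\le T,
$$
with centered errors $e_t$, and let $H_0$ be the hypothesis that $\mu_1=\dots=\mu_T$. For a trimming sequence $t_T$, the R\'enyi statistic is
$$
D_T=\max_{t_T\le t\le T-t_T}\left|\frac1t\sum_{s=1}^tX_s-\frac1{T-t}\sum_{s=t+1}^TX_s\right|.
$$
The two conditions below are those of Horv\'ath et al.\ (2020). The first concerns the trimming.

\begin{assumption}\label{as-trim}
The sequence $t_T$ tends to infinity, and $t_T=o(T)$.
\end{assumption}

The second concerns the partial sums of the errors, taken from either end of the sample.

\begin{assumption}\label{as-appr}
For some constants $\sigma>0$ and $0<\kappa<1/2$, and for some pairs of independent Wiener processes $W_{T,1},W_{T,2}$ on $[0,T/2]$,
\begin{equation}\label{ap-1}
\sup_{1\le x\le T/2}x^{-\kappa}\Biggl|\sum_{s=1}^{\lf x\rf}e_s-\sigma W_{T,1}(x)\Biggr|=O_P(1)
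\end{equation}
and
\begin{equation}\label{ap-2}
\sup_{T/2\le x\le T-1}(T-x)^{-\kappa}\Biggl|\sum_{s=\lf x\rf+1}^{T}e_s-\sigma W_{T,2}(T-x)\Biggr|=O_P(1).
\end{equation}
\end{assumption}

Throughout, $W$ is a two-sided Wiener process, which means that $\{W(u),u\ge0\}$ and $\{W(-u),u\ge0\}$ are independent standard Wiener processes. Put
$$
\xi=\sup_{0\le u\le1}|W(u)|.
$$

\begin{theorem}[Horv\'ath et al.\ (2020), Theorem 2.1]\label{main}
Let $\xi_1$ and $\xi_2$ be independent copies of $\xi$. Under $H_0$ and Assumptions \ref{as-trim} and \ref{as-appr},
$$
t_T^{1/2}\frac{D_T}{\sigma}\tod\max(\xi_1,\xi_2),\quad T\to\infty.
$$
\end{theorem}

The proof, in Section \ref{pr-main}, reaches the limit in the form
\begin{equation}\label{two-sided}
\max(\xi_1,\xi_2)\eqd\sup_{|u|\le1}|W(u)|.
\end{equation}
Each candidate change point $t$ is labeled by its representative $k$ modulo $T$ with $|k|\le T/2$, and is then sent to $u=t_T/k$. The earliest candidates land near $u=1$, the latest near $u=-1$, and the bulk of the sample near $u=0$.

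\section{Extension to vector observations, asymmetric trimming and general weights}\label{sec-ext}

Suppose now that $X_t$, $\mu_t$ and $e_t$ take values in $\mathbb R^d$, and read $|\cdot|$ as the Euclidean norm. All Wiener processes are then standard and $d$-dimensional. We trim $t_T$ points on the left and $s_T$ points on the right, and set $r_T=\min(t_T,s_T)$.

\begin{assumption}\label{as-gen}
(i) Both $t_T$ and $s_T$ tend to infinity and are $o(T)$. Moreover, $r_T/t_T\to\gamma_1$ and $r_T/s_T\to\gamma_2$.\\
(ii) Assumption \ref{as-appr} holds with $\Sigma^{1/2}$ in place of $\sigma$, where $\Sigma$ is a positive definite matrix.
\end{assumption}

For $\tau>1/2$ define
$$
F_T(\tau)=r_T^{\tau-1/2}\max_{t_T\le t\le T-s_T}\left(\frac{t(T-t)}{T}\right)^{-\tau}\left|\Sigma^{-1/2}\left(\sum_{s=1}^tX_s-\frac tT\sum_{s=1}^TX_s\right)\right|
$$
and
$$
\xi(\tau)=\sup_{0<u\le1}u^{\tau-1}|W(u)|.
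$$

\begin{theorem}\label{general}
Let $\tau>1/2$, and let $\xi_1(\tau)$ and $\xi_2(\tau)$ be independent copies of $\xi(\tau)$. Under $H_0$ and Assumption \ref{as-gen},
$$
F_T(\tau)\tod\max\left(\gamma_1^{\tau-1/2}\xi_1(\tau),\,\gamma_2^{\tau-1/2}\xi_2(\tau)\right),\quad T\to\infty.
$$
\end{theorem}

\begin{rem}\label{rem-cases}
Theorem \ref{general} contains three further results of Horv\'ath et al.\ (2020). Their Theorem B.1 is the case $\tau=1$, $s_T=t_T$, their Theorem C.1 is the case $\tau=1$, $d=1$, and their Theorem C.2 is the case $d=1$. (The condition $s_T/T\to\infty$ printed there should read $s_T/T\to0$.) Theorem C.2 evaluates the weight at a continuous argument. Once $t_T$ is rounded down to an integer, this alters the statistic only by a factor $1+O(1/r_T)$.
\end{rem}

\section{A comparison with earlier proofs}\label{sec-comp}

The original proof of Theorem \ref{main} is elementary, and like ours it rests on Assumption \ref{as-appr} and on time inversion. Three parts of it are not needed here.

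(i) Lemma A.1 of Horv\'ath et al.\ (2020), the longer of its two lemmas, bounds the mean of the longer segment uniformly in $t$ by estimating maxima of partial sums. Apart from the remainder supplied by Assumption \ref{as-appr}, the only quantity whose order we need is the overall mean of the errors.

(ii) Their Lemma A.2 obtains a limit at each end of the sample and shows that the two are asymptotically independent. Here the independence of $W_{T,1}$ and $W_{T,2}$ is absorbed into the definition of a two-sided Wiener process, and there is no joint limit to establish.

(iii) The same lemma passes from integer to continuous time, rescales, lets the domain grow to a half-line, and inverts time on that half-line. We compare two finite covariance matrices, and then take one pathwise limit on a fixed compact interval.

Two further devices are borrowed. The invariance of the CUSUM under $t\mapsto t-T$ is a compact form of its usual representation by backward sums, as in equation (2.1) of Horv\'ath and Rice (2020). Discarding the overall mean and treating the factor $1-t/T$ by an intermediate cutoff both occur in Lemmas C.1 and C.3 of Horv\'ath et al.\ (2020), and in Lemma 2.3 of Horv\'ath and Rice (2020). In those arguments each range created by the cutoff requires a stochastic estimate. Because we invert time first, the deterministic inequality \eqref{sandwich} suffices.

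Altogether, the two proofs below take the place of eight lemmas in Horv\'ath et al.\ (2020), namely A.1, A.2, B.1, B.2 and C.1--C.4.

\appendix

\section{Proofs of Main Results}\label{sec-proofs}

\subsection{Proof of Theorem \ref{main}}\label{pr-main}

We may take $X_s=e_s$ and $\sigma=1$, and we write $n=t_T$. Let $S(x)=\sum_{s=1}^{\lf x\rf}e_s$ for $0\le x\le T$. To join the ends of the sample, put, for $0\le x\le T/2$,
$$
S(-x)=S(T-x)-S(T),\quad W_T(x)=W_{T,1}(x),\quad W_T(-x)=-W_{T,2}(x).
$$
Then $W_T$ is a two-sided Wiener process on $[-T/2,T/2]$, and \eqref{ap-1}--\eqref{ap-2} say that
\begin{equation}\label{circle}
\sup_{1\le|x|\le T/2}|x|^{-\kappa}|S(x)-W_T(x)|=O_P(1).
\end{equation}
In particular, the mean $\bar e=S(T)/T=(S(T/2)-S(-T/2))/T$ is $O_P(T^{-1/2})$.

The difference of the two means in $D_T$ equals
$$
\frac{S(t)-t\bar e}{|t|(1-|t|/T)},
$$
and neither the numerator nor the denominator changes when $t\ge T/2$ is replaced by $t-T$. Let $k$ run over the integers with $n\le|k|\le T/2$. Since $1-|k|/T\ge1/2$, we get from \eqref{circle} that
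\begin{equation}\label{reduce}
\begin{split}
n^{1/2}D_T&=\max_k\frac{n^{1/2}|S(k)/k-\bar e|}{1-|k|/T}\\
&=\max_k\frac{|n^{1/2}W_T(k)/k|}{1-|k|/T}+O_P\bigl(n^{\kappa-1/2}+(n/T)^{1/2}\bigr),
\end{split}
\end{equation}
and the remainder is $o_P(1)$ by Assumption \ref{as-trim}.

The centered Gaussian vectors $(n^{1/2}W_T(k)/k)_k$ and $(W(n/k))_k$ have the same covariances, namely $n/\max(|j|,|k|)$ if $jk>0$ and $0$ otherwise. So the last maximum in \eqref{reduce} is distributed as
$$
M_T=\max_k\frac{|W(n/k)|}{1-|k|/T}.
$$
The numbers $|k|/T$ and $|n/k|$ have product $n/T$, so one of them is at most $\delta=(n/T)^{1/2}$. Therefore
\begin{equation}\label{sandwich}
\max_k|W(n/k)|\le M_T\le\max\Bigl\{\frac1{1-\delta}\max_k|W(n/k)|,\;2\sup_{|u|\le\delta}|W(u)|\Bigr\}.
\end{equation}
By Assumption \ref{as-trim}, $\delta\to0$ and the points $n/k$ become dense in $[-1,1]$: to approach $\pm u$ with $0<u\le1$, take $k=\pm\lceil n/u\rceil$. As $W$ is continuous and $W(0)=0$, both bounds in \eqref{sandwich} tend almost surely to $\sup_{|u|\le1}|W(u)|$. By \eqref{two-sided}, this proves the theorem. \qed

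\subsection{Proof of Theorem \ref{general}}\label{pr-general}

After subtracting the common mean and multiplying by $\Sigma^{-1/2}$, we may take $X_s=e_s$ and $\Sigma=I$. Define $S$, $W_T$ and $\bar e$ as in Section \ref{pr-main}, so that \eqref{circle} holds and $|\bar e|=O_P(T^{-1/2})$. Write $n=r_T$, and let $k$ run over the integers in $[-T/2,-s_T]\cup[t_T,T/2]$. The same relabeling gives
$$
F_T(\tau)=\max_k\left|\frac nk\right|^{\tau-1}\frac{n^{1/2}|S(k)/k-\bar e|}{(1-|k|/T)^\tau}.
$$
Since $n\le|k|\le T/2$ and $\kappa<\tau$, we have
$$
|n/k|^{\tau-1}n^{1/2}|k|^{\kappa-1}\le n^{\kappa-1/2}\quad\text{and}\quad|n/k|^{\tau-1}\le1+(n/T)^{\tau-1}.
$$
Replacing $S(k)/k-\bar e$ by $W_T(k)/k$ therefore changes the maximum by
$$
O_P\bigl(n^{\kappa-1/2}+(n/T)^{1/2}+(n/T)^{\tau-1/2}\bigr)=o_P(1).
$$
By the covariance identity of Section \ref{pr-main}, applied to each coordinate, the resulting maximum is distributed as
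$$
M_T=\max_k\frac{f(n/k)}{(1-|k|/T)^\tau},\quad\text{where }f(u)=|u|^{\tau-1}|W(u)|,\;\;f(0)=0.
$$
Wiener paths are locally H\"older continuous of every order below $1/2$, and $1-\tau<1/2$, so $f$ is almost surely continuous. With $\delta=(n/T)^{1/2}$, inequality \eqref{sandwich} becomes
$$
\max_kf(n/k)\le M_T\le\max\Bigl\{(1-\delta)^{-\tau}\max_kf(n/k),\;2^\tau\sup_{|u|\le\delta}f(u)\Bigr\}.
$$
The points $n/k$ lie in $[-n/s_T,n/t_T]$, an interval whose endpoints tend to $-\gamma_2$ and $\gamma_1$. For each nonzero $u\in(-\gamma_2,\gamma_1)$, the index $k=\operatorname{sgn}(u)\lceil n/|u|\rceil$ is admissible for large $T$, and $n/k\to u$. Hence
$$
M_T\to\sup_{-\gamma_2\le u\le\gamma_1}f(u)\quad\text{a.s.}
$$
The suprema of $f$ over $[0,\gamma_1]$ and $[-\gamma_2,0]$ are independent, and by Brownian scaling they are distributed as $\gamma_1^{\tau-1/2}\xi(\tau)$ and $\gamma_2^{\tau-1/2}\xi(\tau)$. \qed

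\end{document}
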